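# Geometries Shared by α-Families of Probability Distributions

Claude

*Autonomous unpublished manuscript*

(Abbreviation: Geometries of α-Families)

**Summary.** The spectrum of a connected manifold of probability distributions is defined as the set of α for which some α-family, on any sample space, has the same Fisher metric and the same one-parameter family of connections. A manifold with the geometry of an open part of a probability simplex has the whole real line as its spectrum. For every other manifold, the spectrum lies below 1/3, lies above 1/3, or equals {1/3}, and it has at most countably many points between 1/3 and 1. On the other hand, each α < 1/3 and each α ≥ 1 belongs to a nondegenerate interval contained in such a spectrum. In every dimension there is an indecomposable manifold whose spectrum is exactly (−∞, 0]. This follows from a complete monotonicity property of Schwarz–Christoffel mappings. In particular, there are indecomposable mixture families of every dimension which are isometric to spherical simplexes.

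*AMS 2020 subject classifications.* Primary 53B12; Secondary 62B11, 30C20, 44A10.

*Key words and phrases.* α-family, α-connection, completely α-flat manifold, mixture family, Schwarz–Christoffel mapping, complete monotonicity.

## 1. Introduction

Nagaoka and Amari [7] introduced two kinds of flatness for a manifold of measures. The first, α-flatness, is intrinsic. The second, complete α-flatness, concerns the position of the manifold in the space of all measures, and it defines the α-families. These include the exponential families (α = 1) and the mixture families (α = −1). It is remarked in [7] that only the first kind passes from α to −α in general, and that the probability simplex is an α-family for every α. This leads to the question of the present paper. Can α be recovered from the intrinsic geometry of an α-family, or can an α-family and a β-family, on different sample spaces, carry the same geometry?

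The closest earlier result is that of Nagaoka [6]. He proved that a model on a finite set which is itself both an α-family and a β-family, α ≠ β, is statistically equivalent to a simplex. (See also Ohara and Ishi [8], and Ueno [14] for an extension to umbilical submanifolds.) These works treat a single embedding in a simplex. Tojo and Yoshino [12] compared two embeddings, and showed that exponential families with isomorphic geometries are equivalent. There, both families have α = 1.

We allow both the embedding and α to change. The answer is governed by the values α = 1/3 and α = 1. Apart from the geometry of the simplex, the sign of 3α − 1 can always be recovered (Section 2), and a geometry belongs to at most countably many α between 1/3 and 1 (Section 3). Everywhere else, there are families whose α can be moved continuously while the geometry stays fixed (Sections 4 and 5). Thus the intrinsic form of Nagaoka's theorem is false, and the range in which α admits no continuous change is exactly 1/3 ≤ α < 1.

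The main example is the family of distributions on pairs $j<k$ with probabilities proportional to $c_jc_k(u_j-u_k)^2$. Its differential geometry is known under other names. It is a deformed root system of type A in the theory of the WDVV equations (Veselov [15], Chalykh and Veselov [2]). Its α-connections are Lauricella connections, whose affine coordinates are period integrals (Couwenberg, Heckman and Looijenga [3], Dubrovin [4]). See Totaro [13] for the relation between flat Hessian metrics and those equations. What we add is positivity: for every α ≤ 0 there is a positive measure which makes this geometry that of an α-family.

## 2. The Spectrum of a Manifold of Probability Distributions

### 2.1. Isomorphic manifolds

Let $P$ be a connected manifold of probability distributions of dimension $n\ge1$, satisfying the regularity conditions of [7]. Let $M=M(P)$ be the manifold of all positive multiples of its members, and put $d=n+1$. For a density $m\in M$, we write $\ell=\log m$, and $E$ for integration with respect to $m\,d\mu$. The metric, the skewness tensor and the total measure are

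$$g(A,B)=E[A\ell\,B\ell],\qquad T(A,B,C)=E[A\ell\,B\ell\,C\ell],\qquad V=E[1].$$

Define a product of tangent vectors by $g(A\circ B,C)=T(A,B,C)$. The α-connections satisfy

$$\nabla^\alpha_AB=\nabla^0_AB-\frac\alpha2A\circ B,\qquad \nabla^\alpha g=\alpha T,\qquad \nabla^\alpha dV=\frac{1+\alpha}2\,g. \tag{2.1}$$

These relations follow directly from the definitions (cf. [1], [7]).

An *isomorphism* is a diffeomorphism preserving $g$ and $T$, or equivalently $g$ and all the α-connections (Lauritzen [5]). The generator $e$ of the dilations $m\mapsto tm$ is the unit of the product, and $g(e,e)=V$. It is orthogonal to $P=\{V=1\}$, and $g$, $T$ are homogeneous of degree one under dilations. Hence isomorphisms $P\to P'$ correspond to isomorphisms $M(P)\to M(P')$, and the latter preserve $V$.

We call $P$ *simplicial* when it is isomorphic to an open part of the manifold of all positive distributions on $d$ atoms. We call $P$ *indecomposable* when no open part of $M$ is a product of two manifolds of positive dimension with $g=g_1+g_2$ and $T=T_1+T_2$. An indecomposable manifold is not simplicial.

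### 2.2. α-families

For $\alpha\neq1$, put $p=2/(1-\alpha)$. The manifold $P$ is an α-family when the densities of $M$ can be written as

$$m(x,\theta)=(\theta\cdot x)^p,\qquad\theta\in\Theta. \tag{2.2}$$

Here $\Theta$ is an open cone in $R^d$, the sample has been replaced by a sufficient statistic $x\in R^d$, and $\theta\cdot x>0$ almost everywhere. The support of $\mu$ spans $R^d$. For $\alpha=1$, the right-hand side is replaced by $\exp(\theta\cdot x)$.

Given $\theta_0\in\Theta$ in (2.2), we can divide $x$ by $\theta_0\cdot x$ and absorb the factor $(\theta_0\cdot x)^p$ in $\mu$. We then say that $\mu$ is *normalized at* $\theta_0$. Since $\Theta$ is open, the normalized measure is finite and has compact support in the hyperplane $\theta_0\cdot x=1$. Every $\theta\in\Theta$ is strictly positive on this support.

The *spectrum* of $P$ is

$$\Sigma(P)=\{\alpha\in R\mid P\text{ is isomorphic to an }\alpha\text{-family}\}.$$

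When $P$ is simplicial, $\Sigma(P)=R$ by Example 3 of [7].

### 2.3. The value α = 1/3

Consider the intrinsic quartic form on $M$

$$Q(A)=(\nabla^0_AT)(A,A,A)+\tfrac12\,g(A\circ A,A\circ A).$$

Put $N(A)=(A\ell)^2-(A\circ A)\ell$. This is the component of $(A\ell)^2$ orthogonal to all the scores $B\ell$.

**Lemma 1.** In an α-family,

$$Q(A)=\frac{3\alpha-1}2\,E[N(A)^2]. \tag{2.3}$$

*Proof.* Let $A$ have constant components in the coordinates $\theta$. Then $AA\ell=-\frac{1-\alpha}2(A\ell)^2$, so that

$$(\nabla^\alpha_AT)(A,A,A)=A\,E[(A\ell)^3]=\frac{3\alpha-1}2E[(A\ell)^4].$$

By (2.1), the left-hand side equals $(\nabla^0_AT)(A,A,A)+\frac{3\alpha}2g(A\circ A,A\circ A)$. Substituting $E[(A\ell)^4]=g(A\circ A,A\circ A)+E[N(A)^2]$ gives (2.3). ∎

Suppose that $N=0$ at a point $m_0$ of an α-family. The scores then form a $d$-dimensional algebra of real functions containing 1, so they are spanned by the indicators of a partition $X_1,\dots,X_d$. Hence all members of $M$ have the form $\sum t_k1_{X_k}m_0$, and $P$ is simplicial. Conversely, $Q=0$ for a simplex. Therefore an α-family with $\alpha\neq1/3$ is simplicial if and only if $Q$ vanishes identically. If also $\alpha\ne1$, this holds if and only if the normalized $\mu$ consists of $d$ atoms.

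**Theorem 1.** If $P$ is not simplicial, then $\Sigma(P)$ is contained in one of the sets $(-\infty,1/3)$, $\{1/3\}$, $(1/3,\infty)$.

*Proof.* If $1/3\in\Sigma(P)$, then $Q=0$. If $\alpha\in\Sigma(P)$ and $\alpha\ne1/3$, then $Q$ does not vanish identically, and its nonzero values have the sign of $3\alpha-1$. ∎

Lemma 1 also shows that a model which is itself both an α-family and a β-family, $\alpha\ne\beta$, has $N=0$, in agreement with [6]. Equivalence by Markov kernels preserves the joint laws of likelihood ratios, and hence preserves the property of being an α-family. So the families which realize one non-simplicial geometry for different α are never statistically equivalent.

**Example 1.** Let $P$ be the normal location family. Its geometry is the Euclidean line with $T=0$. The same holds for the symmetric location family with density proportional to $\cosh^p(x-t)$, $p<0$. This is an α-family, because $\cosh(x-t)$ is a linear combination of $e^x$ and $e^{-x}$. Hence $\Sigma(P)\supset[1,\infty)$.

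The line is not simplicial, so Theorem 1 excludes $\alpha\le1/3$. For $1/3<\alpha<1$, equation (4.12) of [7] would give $\phi''=-\frac{1-\alpha^2}4\phi$ for the α-representation as a function of arc length. This equation has no positive solution on the whole line. Thus $\Sigma(P)=[1,\infty)$.

## 3. Rigidity for 1/3 < α < 1

### 3.1. Change of affine coordinates

Let $P$ be an α-family with $\alpha\neq0,\pm1$, and let $H$ be the Hessian matrix of $V(\theta)$. For $\beta\ne1$, put

$$q=\frac2{1-\beta},\qquad \delta=\frac{\alpha-\beta}{2\alpha},\qquad \Omega=H^{-1}dH.$$

By (2.1), the connection form of $\nabla^\beta$ in the coordinates $\theta$ is $\delta\Omega$. Hence the Jacobian matrix $J$ of a β-affine coordinate system $\tilde\theta$ is characterized by

$$dJ=\delta J\Omega. \tag{3.1}$$

Since $d\Omega=-\Omega\wedge\Omega$, the integrability condition is $\delta(\delta-1)\Omega\wedge\Omega=0$. If it holds for one $\beta\ne\pm\alpha$, it holds for all β. It always holds when $d=2$, because $\sum\theta_k\partial_kH=(p-2)H$.

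We have $(dH)\theta=(p-2)H\,d\theta$ and $1+\delta(p-2)=p/q$. So an invertible solution of (3.1) gives the local coordinates

$$\tilde\theta=\frac qpJ\theta,\qquad d\tilde\theta=J\,d\theta. \tag{3.2}$$

They are homogeneous of degree $p/q$ in $\theta$. Any two β-affine systems with this homogeneity differ by a linear transformation.

### 3.2. Complex zeros of the Hessian

The function $V(\theta)=\int(\theta\cdot x)^pd\mu$ is holomorphic in the tube $\Theta+iR^d$.

**Lemma 2.** Let $P$ be a non-simplicial α-family, where $p>3$ is not an integer, and let $\theta_0\in\Theta$. Then $\det H$ vanishes at a point whose real part is a positive multiple of $\theta_0$.

*Proof.* Normalize $\mu$ at $\theta_0$. Its support $S$ has more than $d$ points. Put $\gamma=p-2$, and for real $v$ put

$$G(z)=\int xx^{\mathsf T}(z+v\cdot x)^\gamma d\mu,\qquad\operatorname{Im}z\ge0.$$

For $\operatorname{Im}z>0$, this is a constant multiple of $H(-iz\theta_0-iv)$. It therefore suffices to find a zero of $\det G$ in the open upper half-plane.

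Suppose that, for some $a\in S$, the set $S\setminus\{a\}$ spans only a hyperplane. Then $a$ is an atom, and $\det G$ is a constant times $(z+v\cdot a)^\gamma$ times the corresponding determinant for that hyperplane. Removing $a$ lowers both the dimension and the number of points by one. By repeating this, we may assume that $S$ still spans after the removal of any one point, the dimension $d$ remaining positive.

Some finite subset of $S$ has the same property: take a basis and, for each of its members, another basis avoiding that member. Choose $v$ so that $v\cdot x$ separates the points of this finite subset.

Write $\gamma=2k+\varepsilon$, with an integer $k\ge1$ and $|\varepsilon|<1$. For real $z$,

$$G=G_++e^{i\pi\varepsilon}G_-,$$

where $G_\pm$ is the integral of $xx^{\mathsf T}|z+v\cdot x|^\gamma$ over the set $\pm(z+v\cdot x)>0$. By the choice of $v$, the matrix $G_++G_-$ is positive definite. Thus

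$$\det G=\det(G_++G_-)\prod_{j=1}^d(1-\nu_j+\nu_je^{i\pi\varepsilon})\ne0,$$

where $\nu_j\in[0,1]$ are the eigenvalues of $(G_++G_-)^{-1}G_-$.

As $z$ runs along the real axis, the $\nu_j$ pass from 1 to 0, and the argument of $\det G$ changes by $-d\pi\varepsilon$. On a large semicircle it changes by $d\pi\gamma$, since $\det G\sim\text{const}\cdot z^{d\gamma}$. By the argument principle, $\det G$ has $kd>0$ zeros in the upper half-plane. ∎

### 3.3. Isolated points of the spectrum

**Theorem 2.** Let $P$ be non-simplicial. If $\alpha\in\Sigma(P)$, $1/3<\alpha<1$, and $2/(1-\alpha)$ is not an integer, then α is isolated in $\Sigma(P)$. Consequently, $\Sigma(P)\cap(1/3,1)$ is at most countable.

*Proof.* We may assume that $P$ is the family (2.2). Suppose that β tends to α through $\Sigma(P)\setminus\{\alpha\}$. Then $\Omega\wedge\Omega=0$. Let $K\subset\Theta$ be a convex open cone containing $\theta_0$, and define $\tilde\theta$ on $K$ by (3.1), (3.2) and $J(\theta_0)=I$. Since $\beta\in\Sigma(P)$,

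$$V(\theta)=\tilde V(\tilde\theta(\theta)),\qquad\tilde V(\tilde\theta)=\int(\tilde\theta\cdot x)^qd\mu_\beta, \tag{3.3}$$

for some measure $\mu_\beta$. The function $\tilde V$ is single-valued and holomorphic on $\tilde\theta(K)+iR^d$.

By Lemma 2, $\det H$ has a zero in $K+iR^d$, and the complement of its zero set is connected. So this complement contains a loop $c$ based at $\theta_0$ along which $\det H$ has nonzero winding number. Continuation along $c$ replaces $\tilde\theta$ by $U_\beta\tilde\theta$, where

$$U_\beta=I+\delta A+O(\delta^2),\qquad A=\oint_c\Omega,\qquad\operatorname{tr}A\in2\pi iZ\setminus\{0\}.$$

As $\beta\to\alpha$, the map $\tilde\theta$ tends to the identity, locally uniformly on $K$ and uniformly along $c$. For β near α, the continued values of $\tilde\theta$ therefore stay in $\tilde\theta(K)+iR^d$. Hence (3.3) can be continued along $c$, which gives

$$\tilde V(U_\beta\theta)=\tilde V(\theta)$$

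on a fixed small complex ball about $\theta_0$. On that ball, $\tilde V=V\circ\tilde\theta^{-1}$ tends uniformly to $V$. Dividing the difference of the two sides by δ and passing to the limit, we obtain $dV_\theta(A\theta)=0$.

Take imaginary parts for real $\theta$. The real matrix $B=\operatorname{Im}A$ has nonzero trace, and $V(e^{tB}\theta)=V(\theta)$ for small $t$ and $\theta$ near $\theta_0$.

Because $p$ is not an integer, the Taylor coefficients of $V$ at $\theta_0$ are nonzero multiples of the moments of the normalized $\mu$. So the germ of $V$ determines this measure. (This is an elementary case of equimeasurability, cf. Rudin [9].) It thus determines the function $\int|\theta\cdot x|^pd\mu$ on all of $R^d$, which is unaffected by normalization. Applying this to $\mu$ and to its image under $e^{tB^{\mathsf T}}$, we see that $e^{tB}$ preserves a norm. Hence $\operatorname{tr}B=0$, a contradiction.

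The last assertion follows because a subset of $R$ has at most countably many isolated points. ∎

**Example 2.** The set in Theorem 2 can have more than one point. For an integer $k\ge2$, consider the probabilities proportional to

$$\cos^{2k}\Bigl(t-\frac{\pi j}{k+1}\Bigr),\qquad j=0,\dots,k,$$

on an interval where none vanishes. They form an α-family with $\alpha=1-1/k$. Summation over $j$ removes all nonconstant harmonics from $\cos^{2k}$, $\cos^{2k-2}\sin^2$ and $\cos^{2k-3}\sin^3$. Hence $g$ is constant and $T=0$. A sufficiently short arc of the normal location family therefore has $1/2,2/3,\dots,1-1/k$ in its spectrum.

## 4. A Geometry Shared by All α ≤ 0

### 4.1. The manifold of squared differences

Fix $d=n+1\ge2$ and positive numbers $c_0,\dots,c_d$ with sum 1. Let $M_c$ consist of the measures

$$m(\{j,k\},u)=c_jc_k(u_j-u_k)^2,\qquad0\le j<k\le d,$$

where $u_0>u_1>\dots>u_d$, and $u$ is taken modulo translations. The total measure $V(u)$ is the variance of the $u_j$ with the weights $c_j$. The manifold $P_c=\{V=1\}$ is an $n$-dimensional 0-family, and

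$$g=4\sum_{j<k}c_jc_k(du_j-du_k)^2,\qquad T=8\sum_{j<k}c_jc_k\frac{(du_j-du_k)^3}{u_j-u_k}. \tag{4.1}$$

We shall realize this geometry as an α-family for $\alpha=-s<0$. Put $s_j=sc_j$ and

$$\theta_k=\int_{u_k}^{u_{k-1}}\prod_{j=0}^d|y-u_j|^{s_j}\,dy,\qquad k=1,\dots,d. \tag{4.2}$$

The next lemma is classical in substance (cf. [3]).

**Lemma 3.** The functions (4.2) are α-affine, and they map $M_c$ diffeomorphically onto the orthant $(0,\infty)^d$.

*Proof.* Write $\partial_j=\partial/\partial u_j$. For $j\ne k$, (4.1) gives

$$\partial_j\circ\partial_k=-2\,\frac{c_k\partial_j-c_j\partial_k}{u_j-u_k}.$$

Since $\sum\partial_j=0$ on $M_c$, a translation-invariant function $F$ is α-affine if

$$(u_j-u_k)\,\partial_j\partial_kF+s_k\partial_jF-s_j\partial_kF=0\qquad(j\neq k).$$

The integrand of (4.2) satisfies these equations. Each variable is differentiated at most once and $s_j>0$, so the integrals converge and no boundary terms occur. Hence the $\theta_k$ are α-affine.

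Let a tangent vector $v$, represented with $\sum s_jv_j=0$, annihilate every $\theta_k$. Then $\sum s_jv_j/(y-u_j)$ has a zero in each of the $d$ intervals. Its numerator has degree at most $d-1$, so $v=0$. Thus (4.2) is a local diffeomorphism.

As a function of the gaps $u_{k-1}-u_k$, the map is homogeneous of degree $1+s$ and extends continuously to the closed orthant. Moreover, $\theta_k=0$ exactly when the $k$-th gap vanishes. So it is a proper map of the open orthant to itself. It is therefore a covering, and hence a diffeomorphism. ∎

### 4.2. Harmonic functions of a Schwarz–Christoffel mapping

On the closed upper half-plane, let $f$ be a primitive of

$$f'(z)=\prod_j(z-u_j)^{s_j},\qquad0\le\arg(z-u_j)\le\pi.$$

Put $\lambda=1/(1+s)$ and $\psi_k=\pi(s_0+\dots+s_{k-1})$, so that $\psi_0=0$ and $\psi_{d+1}=\pi s$. Then $\arg f'=\psi_k$ on $(u_k,u_{k-1})$, and

$$f(u_{k-1})-f(u_k)=e^{i\psi_k}\theta_k,\qquad f(z)=\lambda z^{1/\lambda}\bigl(1+O(|z|^{-1})\bigr)\quad(z\to\infty). \tag{4.3}$$

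Thus the $\theta_k$ are the lengths of the finite sides of the image polygon, which may overlap itself.

For $j=0,\dots,d$, $\xi>0$ and $\psi_j\le\psi\le\psi_{j+1}+\pi$, define

$$h_j(\xi,\psi)=\operatorname{Im}\int_{u_j}^\infty\exp\{-\xi e^{-i\psi}(f(z)-f(u_j))\}\,dz,$$

the path being the ray $\arg(z-u_j)=\lambda\psi$. By Cauchy's theorem, the direction of the ray can be varied slightly. Hence $h_j$ is harmonic in the variables $(\log\xi,\psi)$ and continuous up to the boundary. Its domain, which we call the $j$-th strip, has width $\pi(1+s_j)$.

When $\psi=\psi_k$ or $\psi_k+\pi$, the integrands for $j=k-1$ and $j=k$ are real on $(u_k,u_{k-1})$. Splitting off this interval from the path gives

$$h_k(\xi,\psi_k)=e^{-\xi\theta_k}h_{k-1}(\xi,\psi_k),\qquad h_{k-1}(\xi,\psi_k+\pi)=e^{-\xi\theta_k}h_k(\xi,\psi_k+\pi) \tag{4.4}$$

for $1\le k\le d$. On the two remaining edges the whole integral is real, so

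$$h_0(\xi,0)=0,\qquad h_d(\xi,\psi_{d+1}+\pi)=0. \tag{4.5}$$

We compare all the $h_j$ with a single nonnegative function which does not depend on $\theta$,

$$h^*(\xi,\psi)=\lambda^{-\lambda}\,\Gamma(1+\lambda)\,\xi^{-\lambda}\sin\lambda\psi.$$

**Lemma 4.** For $\psi_j<\psi<\psi_{j+1}+\pi$, there is a curve $z(t)$, $t>0$, in the upper half-plane, starting at $u_j$, with $f(z(t))=f(u_j)+te^{i\psi}$. For fixed $u$, uniformly in $t$ and $\psi$,

$$z(t)=(t/\lambda)^\lambda e^{i\lambda\psi}+O(1). \tag{4.6}$$

Moreover,

$$h_j(\xi,\psi)=\xi\int_0^\infty e^{-\xi t}\operatorname{Im}z(t)\,dt, \tag{4.7}$$

and $h_j-h^*$ is bounded on the $j$-th strip.

*Proof.* Near $u_j$ we have $f(z)-f(u_j)=e^{i\psi_j}\chi(z)^{1+s_j}$, where χ is holomorphic, real on the real axis, and $\chi'(u_j)>0$. So the curve exists for small $t$, and it leaves $u_j$ at the angle $(\psi-\psi_j)/(1+s_j)\in(0,\pi)$. Its velocity $\dot z=e^{i\psi}/f'(z)$ has the argument

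$$\omega=\psi-\sum_ks_k\arg(z-u_k),\qquad\text{with}\qquad\dot\omega=-\sum_ks_k\operatorname{Im}\frac{\dot z}{z-u_k}.$$

We have $\dot\omega>0$ when $\omega=0$, and $\dot\omega<0$ when $\omega=\pi$. Hence ω stays in $(0,\pi)$, and $\operatorname{Im}z$ increases. Since $|\dot z|\le(\operatorname{Im}z)^{-s}$, the curve exists for all $t>0$.

For large $|z|$, (4.3) shows that $\psi-(1+s)\arg z$ is within $O(|z|^{-1})$ of a multiple of $2\pi$. This quantity also equals $\omega-\arg z+O(|z|^{-1})$, and $|\omega-\arg z|\le\pi$. So the multiple is zero, and (4.3) gives (4.6). Where $|z|$ is bounded, so is $t$, and (4.6) is trivial.

By (4.6), the path defining $h_j$ can be moved onto the curve. Integration by parts gives (4.7). Inserting (4.6) bounds $h_j-h^*$ uniformly in the open strip, and by continuity on its edges. ∎

### 4.3. Complete monotonicity

Put $\Delta_vF(\theta)=F(\theta+v)-F(\theta)$. A function $F$ on $(0,\infty)^d$ is *completely monotone* when

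$$(-1)^r\Delta_{v_1}\cdots\Delta_{v_r}F\ge0$$

for all $r\ge0$ and all $v_1,\dots,v_r\in[0,\infty)^d$. This property is preserved under pointwise limits. By the Bernstein–Hausdorff–Widder–Choquet theorem, a smooth function is completely monotone if and only if it is the Laplace transform of a positive measure on $[0,\infty)^d$, and that measure is unique (see [10], Theorem 2.2).

**Lemma 5.** For fixed $\xi>0$, the quantities

$$a_k^+(\xi)=h_{k-1}(\xi,\psi_k),\qquad a_k^-(\xi)=h_k(\xi,\psi_k+\pi),\qquad k=1,\dots,d,$$

are completely monotone functions of $\theta$.

*Proof.* The Poisson kernel of the $j$-th strip decays like $\exp\{-|\log\xi|/(1+s_j)\}$. By Lemma 4, $h_j=O(1+\xi^{-\lambda})$, and $\lambda<1/(1+s_j)$. The Phragmén–Lindelöf principle therefore shows that $h_j$ is the Poisson integral of its boundary values.

By (4.4) and (4.5), these values are $e^{-\xi\theta_j}a_j^+$ on the lower edge and $e^{-\xi\theta_{j+1}}a_{j+1}^-$ on the upper edge. The former is replaced by 0 when $j=0$, and the latter when $j=d$. On the other hand, each $a_k^\pm$ is the restriction of some $h_j$ to an interior line of its strip. Hence the vector $a=(a_k^\pm)$ satisfies

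$$a=\mathcal K_\theta\,a.$$

Here $\mathcal K_\theta$ first multiplies the components with index $k$ by $e^{-\xi\theta_k}$, and then applies nonnegative integral kernels which do not depend on $\theta$.

The operator $\mathcal K_0$ dominates $\mathcal K_\theta$, and it acts on constant vectors by a substochastic matrix. On each of the finitely many interior lines, the lower edge has harmonic measure at least some $\varepsilon>0$. That edge leads from the $j$-th strip to the $(j-1)$-th, or contributes nothing if $j=0$. In the supremum norm, therefore,

$$\|\mathcal K_\theta^{\,d+1}\|\le1-\varepsilon^{d+1}.$$

Let $a^*$ be the vector of restrictions of $h^*$ to the same interior lines. Every $\mathcal K_\theta^ra^*$ is finite, because the kernels preserve the bound $O(\xi^{-\lambda})$. Since $a-a^*$ is bounded,

$$a-\mathcal K_\theta^ra^*=\mathcal K_\theta^r(a-a^*)\longrightarrow0\qquad(r\to\infty).$$

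Each component of $(\mathcal K_\theta^ra^*)(\xi)$ is a finite sum of integrals of $\exp(-\xi_1\theta_{k_1}-\dots-\xi_r\theta_{k_r})$ against positive measures independent of $\theta$. It is completely monotone, and so is the limit. ∎

The metric is now extracted from the behavior of $a_1^+$ as $\xi\to0$.

**Lemma 6.** For every $s>0$, all the components $g_{kl}(\theta)$ of the metric in the coordinates (4.2) are completely monotone.

*Proof.* First let $s\ne1$. Translate $u$ so that $\sum c_ju_j=0$. For large $|z|$ there is a convergent expansion with real coefficients,

$$f'(z)=z^s\bigl(1-\tfrac12sVz^{-2}+O(z^{-3})\bigr).$$

If $s>1$, choose the primitive with $f(u_0)=0$. If $s<1$, choose the primitive obtained by termwise integration. In the latter case $f(u_0)$ and $e^{-i\pi s}f(u_d)$ are real. Since $\sin\pi s\neq0$, the relation $f(u_0)-f(u_d)=\sum e^{i\psi_k}\theta_k$ then expresses $f(u_0)$ as a linear function of $\theta$. In both cases,

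$$f(z)=\lambda z^{1+s}+Cz^{s-1}+o(|z|^{s-1}),\qquad C=\frac{sV}{2(1-s)}.$$

Take the curve of Lemma 4 with $j=0$ and $\psi=\psi_1$. Along it put $w=(f(z)/\lambda)^\lambda$, with the branch for which $w\sim z$. Then

$$z=w-\frac Cw+o(|w|^{-1}),\qquad w=(t/\lambda)^\lambda e^{i\lambda\psi_1}\Bigl(1+\frac{\lambda f(u_0)e^{-i\psi_1}}t+O(t^{-2})\Bigr).$$

Since $0<\lambda<1$, it follows that, as $t\to\infty$,

$$\operatorname{Im}z(t)=(t/\lambda)^\lambda\sin\lambda\psi_1+L(\theta)\,t^{\lambda-1}+C\,(t/\lambda)^{-\lambda}\sin\lambda\psi_1+o(t^{-\lambda}),$$

where $L$ is linear. All the exponents exceed $-1$. Hence (4.7) gives, for each $\theta$, as $\xi\to0$,

$$a_1^+(\xi)=h^*(\xi,\psi_1)+\Gamma(\lambda)L(\theta)\,\xi^{1-\lambda}+\kappa\,C(\theta)\,\xi^\lambda+o(\xi^\lambda),$$

with $\kappa=\lambda^\lambda\Gamma(1-\lambda)\sin\lambda\psi_1>0$.

A second difference in $\theta$ removes the first two terms, so that

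$$\Delta_v\Delta_{v'}C=\lim_{\xi\to0}\kappa^{-1}\xi^{-\lambda}\,\Delta_v\Delta_{v'}a_1^+(\xi).$$

By Lemma 5, this is completely monotone. Hence so are the second partial derivatives of $C$. By (2.1), $g_{kl}=(4/s)\,\partial^2C/\partial\theta_k\partial\theta_l$, which proves the lemma for $s\neq1$.

The diffeomorphism (4.2) depends smoothly on $s$, so $g_{kl}(\theta)$ is continuous in $s$. The case $s=1$ follows by taking the limit. ∎

### 4.4. The spectrum of $P_c$

**Theorem 3.** For every $n\ge1$ and all positive weights $c$, the manifold $P_c$ is indecomposable, and

$$\Sigma(P_c)=(-\infty,0].$$

*Proof.* We know that $0\in\Sigma(P_c)$. Let $\alpha=-s<0$, so that $0<p<2$. By Lemma 6,

$$g_{kl}(\theta)=\int e^{-\theta\cdot y}\,d\nu_{kl}(y)$$

with positive measures $\nu_{kl}$ on $[0,\infty)^d$. These have no mass at the origin, because $g_{kl}$ is homogeneous of degree $p-2<0$.

The derivatives $\partial g_{kl}/\partial\theta_j=\alpha T_{jkl}$ are symmetric in all indices. Hence so are the measures $y_j\nu_{kl}$. With $\nu=\sum\nu_{kl}$ and $|y|=\sum y_k$, this gives

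$$|y|^2\nu_{kl}=y_ky_l\,\nu.$$

Write $y=tx$ with $|x|=1$. By homogeneity, $d\nu=t^{1-p}dt\,d\mu_0(x)$ for a finite positive measure $\mu_0$. Integrating over $t$, we obtain

$$g_{kl}=p^2\int x_kx_l(\theta\cdot x)^{p-2}d\mu,\qquad\mu=p^{-2}\Gamma(2-p)\,\mu_0.$$

This is the metric of the family (2.2). The two manifolds have the same metric and the same α-affine coordinates. Since $\alpha\neq0$, (2.1) shows that they have the same $T$. Thus $\alpha\in\Sigma(P_c)$.

Next we prove indecomposability. The metric (4.1) is constant, so a local product decomposition would give an orthogonal splitting $U_1\oplus U_2$ of the $u$-space with $T(U_1,U_2,\cdot)=0$. The functions $1/(u_j-u_k)$, $j<k$, are linearly independent. Hence each form $du_j-du_k$ vanishes on $U_1$ or on $U_2$. Forms of the two kinds are orthogonal, whereas two forms with a common index are not. So all the forms are of one kind, and $U_1$ or $U_2$ is zero.

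Theorem 1 now excludes $\alpha\ge1/3$. Suppose that $M_c$ is isomorphic to (2.2) with $0<\alpha<1/3$. In the coordinates $\theta$ of that family, (2.1) and (4.1) give

$$d\log\det(g_{kl})=\alpha\operatorname{tr}_gT=2\alpha\sum_{j<k}(c_j+c_k)\,d\log(u_j-u_k).$$

Let $\varepsilon=u_0-u_1$ tend to 0, with $u_1,\dots,u_d$ fixed. Then $\det(g_{kl})$ has the exact order $\varepsilon^{2\alpha(c_0+c_1)}$.

For $a,b\ge0$ and $p\ge2$ we have $|a-b|^p\le|a^{p/2}-b^{p/2}|^2$. Also, the Hellinger distance is bounded by a multiple of the Riemannian distance. Therefore

$$\int\bigl|(\theta(\varepsilon)-\theta(\varepsilon'))\cdot x\bigr|^pd\mu=O(|\varepsilon-\varepsilon'|^2),$$

and so $\theta(\varepsilon)=\theta^*+O(\varepsilon^{2/p})$ for some $\theta^*$.

If the points of the support with $\theta^*\cdot x>0$ span $R^d$, then $\det(g_{kl})$ has a positive limit. Otherwise some $v\ne0$ annihilates these points, and

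$$g(v,v)=p^2\int_{\theta^*\cdot x=0}(v\cdot x)^2(\theta\cdot x)^{p-2}d\mu=O(\varepsilon^{2\alpha}).$$

Since the $g_{kl}$ are bounded, $\det(g_{kl})=O(\varepsilon^{2\alpha})$ in this case. Both cases contradict $0<c_0+c_1<1$. ∎

The case $\alpha=-1$ deserves a separate statement. By (4.1), $P_c$ is an open spherical simplex in a sphere of radius 2.

**Corollary of Theorem 3.** For every $n\ge1$, there are $n+1$ probability distributions whose mixtures with positive weights form an indecomposable manifold isometric to an open spherical simplex of radius 2. The Fisher distance between two mixtures is $2\arccos$ of the $c$-weighted correlation of the corresponding vectors $u$.

For $n\ge2$, these families have the same constant α-curvature $(1-\alpha^2)/4$ as the probability simplex, for every α. Yet they are not even locally isomorphic to it.

## 5. Intervals in the Spectrum

### 5.1. An inversion formula

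It remains to see whether α can move in the range $0<\alpha<1/3$. Let $S(\eta)$ be the sector $|\arg z|\le\pi+\eta$ on the Riemann surface of the logarithm, where $\eta>0$. Let $S(\eta,R)$ be its part with $|z|\le R$. We use the following form of the complex inversion of the generalized Stieltjes transform (Sumner [11]).

**Lemma 7.** Let $3<r<4$. Let Φ be holomorphic on $S(\eta)$ and real on the positive axis, with $\Phi=O(|z|^{-1})$ at 0 and $\Phi=O(|z|^{-3})$ at infinity. Then

$$\Phi(z)=\int_0^\infty(b+z)^{-r}k(b)\,db\qquad(z>0),$$

where $k$ is the real function

$$k(b)=\frac{r-1}{2\pi}\,b^{r-1}\int_{-\pi}^\pi(1+e^{it})^{r-2}e^{it}\,\Phi(be^{it})\,dt. \tag{5.1}$$

No other continuous $k$ with $\int b^{2-r}|k|\,db<\infty$ represents Φ.

*Proof.* For $\Phi=z^{-a}$ with $\operatorname{Re}a=2$, Cauchy's beta integral evaluates (5.1) as

$$\frac{\Gamma(r)}{\Gamma(a)\Gamma(r-a)}\,b^{r-1-a},$$

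and the representation is Euler's beta integral. By Mellin inversion, the given Φ is a superposition of these powers. Rotating the path shows that its Mellin transform is $O(e^{-(\pi+\eta)|\operatorname{Im}a|})$, so the integrations can be interchanged. Uniqueness follows by taking Mellin transforms on the same line. ∎

### 5.2. Deformation of α

**Theorem 4.** For every $\alpha\in(0,1/3)$, there is a one-dimensional non-simplicial α-family whose spectrum contains a neighborhood of α.

*Proof.* Here $2<p<3$. Choose $\sigma\in(p,3)$, and consider the α-family on $\Theta=(0,\infty)^2$ with

$$V(\theta)=\int_0^\infty(b\theta_1+\theta_2)^p\rho(b)\,db,\qquad\rho(b)=b^{\sigma-p-1}(1+b)^{p-2\sigma}.$$

It is not simplicial, because its measure has infinite support. The function $V$ is symmetric in $\theta_1,\theta_2$, and all the constructions below respect this symmetry. We write $\partial_k=\partial/\partial\theta_k$.

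*1) Estimates for $V$.* Rotate the path of integration to $\arg b=\pm\pi/2$. This continues $V$ and its derivatives at $(1,z)$ to $z\in S(\pi/4)$, with $|b+z|$ comparable to $|b|+|z|$ on the path. As $z\to0$, it follows that $H(1,z)$ has a positive definite limit, and that all third derivatives are $O(|z|^{\sigma-3})$.

For $|\arg z|\le\pi$ and a complex vector $v\ne0$,

$$\bar v^{\mathsf T}H(1,z)\,v=p(p-1)\int_0^\infty|bv_1+v_2|^2(b+z)^{p-2}\rho(b)\,db.$$

This is not zero, since the numbers $(b+z)^{p-2}$ lie in a sector of opening $(p-2)\pi<\pi$. By compactness, $H^{-1}$ is bounded on $S(4\eta,4)$ for some $\eta>0$.

*2) The β-affine coordinates.* Since $d=2$, equation (3.1) is integrable. Solve it with $J(1,1)=I$. In the rest of the proof, $o(\cdot)$ refers to $\beta\to\alpha$ and is uniform in the other variables. We take β so close to α that $2<q<\sigma$.

Along $\theta_1=1$ we have $\Omega=O(|z|^{\sigma-3})\,dz$, which is integrable at 0. Hence $J(1,z)=I+o(1)$ on $S(4\eta,4)$. After a real linear transformation $I+o(1)$, we may assume that $\tilde\theta(1,0)=(1,0)$ and $\tilde\theta(0,1)=(0,1)$. Integrating $d\tilde\theta=J\,d\theta$ from $z=0$ gives

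$$\tilde\theta(1,z)=\bigl(1+o(1),\ z(1+o(1))\bigr)\qquad\text{on }S(4\eta,4).$$

Put $\tilde z=\tilde\theta_2/\tilde\theta_1$. By symmetry and homogeneity, $\log\tilde z-\log z=o(1)$ on the whole of $S(4\eta)$. Cauchy's estimate and Rouché's theorem show that $z\mapsto\tilde z$ has a holomorphic inverse on $S(3\eta)$, which preserves the positive axis.

In particular, $\tilde\theta$ is a diffeomorphism of the quadrant. The function $\tilde V=V\circ\tilde\theta^{-1}$ is symmetric and homogeneous of degree $q$, and $\tilde V(1,z)$ is holomorphic on $S(3\eta)$.

*3) Comparison of derivatives.* By (2.1), the third derivatives of $V$ and $\tilde V$ are the components of $\frac12\alpha(1+\alpha)T$ and $\frac12\beta(1+\beta)T$ in their respective coordinates. The tensor transformation law, step 2) and Cauchy's estimate give

$$\partial_2^3\tilde V(1,z)=\partial_2^3V(1,z)+o(|z|^{\sigma-3})\qquad\text{on }S(2\eta,2). \tag{5.2}$$

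Define

$$\Phi(z)=\frac{\partial_1^3\partial_2^3V(1,z)}{p(p-1)\cdots(p-5)},\qquad\tilde\Phi(z)=\frac{\partial_1^3\partial_2^3\tilde V(1,z)}{q(q-1)\cdots(q-5)}.$$

On a homogeneous function of degree $a$, evaluated at $(1,z)$, the operator $\partial_1$ acts as $a-z\,d/dz$. So (5.2) and Cauchy's estimate yield

$$\Phi=O(|z|^{\sigma-3}),\qquad\tilde\Phi-\Phi=o(|z|^{\sigma-3})\qquad\text{on }S(\eta,1). \tag{5.3}$$

The values for $|z|\ge1$ are given by symmetry,

$$\Phi(z)=z^{p-6}\Phi(1/z),\qquad\tilde\Phi(z)=z^{q-6}\tilde\Phi(1/z). \tag{5.4}$$

*4) Positivity.* Lemma 7 applies to Φ with $r=6-p$, and by uniqueness it gives $k=b^3\rho$. It applies to $\tilde\Phi$ with $r=6-q$, and we write the resulting function as $b^3\tilde\rho$. Inserting (5.3) and (5.4) in (5.1), we find

$$b^q\tilde\rho(b)=b^p\rho(b)+o(b^{\sigma-1})\quad(b\le1),\qquad\tilde\rho(b)=\rho(b)+o(b^{-\sigma-1})\quad(b\ge1).$$

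For β near α, therefore, $\tilde\rho$ is positive. It has the exact order $b^{\sigma-q-1}$ at 0 and $b^{-\sigma-1}$ at infinity. Hence

$$W(\theta)=\int_0^\infty(b\theta_1+\theta_2)^q\tilde\rho(b)\,db$$

is finite, and it is the total measure of a β-family.

*5) Identification.* The difference $\tilde V-W$ is homogeneous of degree $q$ and is annihilated by $\partial_1^3\partial_2^3$. Solving this Euler equation, we see that it is a linear combination of

$$\theta_1^j\theta_2^{q-j},\qquad\theta_1^{q-j}\theta_2^j\qquad(j=0,1,2).$$

Both $\partial_2^3\tilde V(1,z)$ and $\partial_2^3W(1,z)$ are $O(z^{\sigma-3})$ at 0. Since $2<q<\sigma$, the first three terms cannot occur. The same estimate for $\partial_1^3$ at $(z,1)$ removes the other three.

Thus $\tilde V=W$. Since $\beta\ne0,-1$, (2.1) shows that the two families have the same $g$ and $T$. ∎

We can now say exactly where α admits a continuous change.

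**Theorem 5.** Let $n\ge1$ and $\alpha\in R$. There is a non-simplicial $n$-dimensional $P$ whose spectrum contains a nondegenerate interval containing α, if and only if $\alpha<1/3$ or $\alpha\ge1$.

*Proof.* The necessity follows from Theorems 1 and 2. For $\alpha\le0$, the sufficiency follows from Theorem 3. For $0<\alpha<1/3$ and for $\alpha\ge1$, Theorem 4 and Example 1 give one-dimensional manifolds.

To raise the dimension, adjoin $n-1$ new atoms with arbitrary positive masses to the measures of $M(P)$. This operation respects isomorphisms, and it takes β-families to β-families for every β. The form $Q$ remains nonzero, so the resulting manifold is not simplicial. ∎

## 6. Conclusion

We have studied how much the intrinsic geometry of an α-family says about α. Unless the geometry is that of a simplex, it determines the sign of $3\alpha-1$, and it allows no continuous change of α in $[1/3,1)$. Outside this range, there are continuous families of statistically inequivalent models with one and the same geometry. For $\alpha\le0$, a single indecomposable geometry in each dimension serves for all α at once.

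Two questions are left open. For $\alpha>0$, our examples of dimension greater than one are obtained by adjoining atoms, and we have not constructed indecomposable ones. Also, Theorem 4 is local in α. We do not know whether every two numbers below $1/3$ belong to the spectrum of a common non-simplicial manifold.
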